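# Sharp Identifiability of Masked Autoencoders in Hierarchical Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2023) argued that a masked autoencoder (MAE) identifies the latent variables shared by the masked and visible parts of an image. Their theorem needs invertible networks and known latent dimensions, and its proof assumes that the networks match the data distribution. We show that the squared loss does not enforce this match and can miss the shared variable entirely. We then prove identifiability from the squared loss itself. On every smooth hierarchical model, after an arbitrarily small random warp of the targets, each optimally predicted patch is equivalent to the latent variables it shares with the visible part. No network is assumed invertible, and the latent dimension is recovered. On bounded models, an excess loss $\delta$ gives squared recovery error $O(\delta^{k/(k+2)})$ for $d$ shared dimensions and a patch of dimension $d+k$. The rate becomes $O(\delta)$ when $k>d$, and both exponents are optimal. We also recover the hierarchy up to observational equivalence. For non-invertible models, we show that a masking ratio above one half recovers the posterior.

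## 1. Introduction

MAE [2] learns representations by predicting hidden image patches under a squared loss. Kong et al. [1] proposed an explanation of its success. They model an image as the output of a hierarchy of latent variables, in which each mask singles out a shared block $c$. Their main theorem states that the encoder output is a one-to-one function of $c$.

Their proof, however, concerns generative models that reproduce the joint law of the two parts of the image, whereas the squared loss fits only a conditional mean. The later guarantees for such blocks that we know of use distribution matching [6, 8] or an alignment objective [5]. Results on the squared loss give agreement between training runs, or require perfect reconstruction [9]. It has thus remained open whether the MAE loss identifies $c$, and how accurately it does so when it is only nearly minimized.

We answer both questions with a dimension count. Invertibility forces a patch to have more coordinates than the variable it shares with the visible part. The conditional mean of the patch therefore traces a surface of positive codimension, and such a surface generically meets itself only on a null set. The learner can enforce genericity by warping the targets. The size of the self-intersections then determines the error rate.

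**Contributions.**

- We identify $c$ from the squared loss, without invertible networks or given dimensions, and refine the conclusion to single patches. We also remove those hypotheses in the distribution-matching setting of [1] (Theorem 2).
- We obtain the optimal exponents for near-minimizers. When the patches are large enough, we also bound at the optimal rate how much private information enters a bottleneck (Theorem 3).
- We show that least squares recovers the hierarchy up to observational equivalence, for arbitrary graphs (Theorem 4).
- We treat non-invertible data, for which we find a sharp threshold at masking ratio $1/2$ (Theorem 5).

## 2. Theoretical Understanding

### 2.1 A Hierarchical Data-generating Process

Let $G$ be a finite directed acyclic graph. Its sinks are the patches $x_j\in\mathbb R^{p_j}$, $j\in[N]$, and its other nodes are latent variables $z_v$. The set $\mathrm{An}(v)$ consists of $v$ and its ancestors, and $\mathrm{An}$ of a set is the union over its elements. We write $a\simeq b$ if each of $a,b$ is almost surely a Borel function of the other.

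We use the model of [1], with explicit conditions on the supports.

**Assumption 1** (Data-generating process). Node $v$ equals $g_v(\mathrm{Pa}(v),\varepsilon_v)$, where $g_v$ is continuous and continuously invertible on the inputs that occur. The noises $\varepsilon_v\in\Omega_v\subset\mathbb R^{q_v}$, $q_v\ge1$, are independent. Each $\Omega_v$ is a connected Borel set contained in the closure of its interior. The density of $\varepsilon_v$ is positive on that interior and zero elsewhere.

For a set $A$ of nodes, put $\varepsilon_A=(\varepsilon_u)_{u\in A}$ and $\Omega_A=\prod_{u\in A}\Omega_u$. By induction, node $v$ equals $f_v(\varepsilon_{\mathrm{An}(v)})$, where $f_v$ is a homeomorphism of $\Omega_{\mathrm{An}(v)}$ onto its image.

**Assumption 2** (Smoothness). The noises have moments of all orders. For each patch, $f_j$ extends to a $C^\infty$ map on the whole Euclidean space, with derivatives of polynomial growth. The inverse $f_j^{-1}$ extends to a $C^\infty$ map on a neighborhood of the image.

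We call the model *bounded* if, in addition, each $\Omega_v$ is a closed unit cube whose density is bounded above and away from zero in the interior.

### 2.2 Masked Autoencoders

**Mask.** A mask is a nonempty proper subset $M\subset[N]$, with visible set $V=[N]\setminus M$.

**Encoding and decoding.** A Borel encoder returns $\hat c=E(x_V)\in\mathbb R^w$, and we call $w$ its width. A Borel decoder returns $(\hat x_j)_{j\in M}=D(\hat c,\hat s)$. The auxiliary input $\hat s$ is independent of the image and may be constant. Both networks are given the mask. Continuity and Lipschitz conditions on $D$ refer to the argument $\hat c$.

**Target warp.** For $y\in\mathbb R^p$ and $\nu\in\mathbb Z^p$, let
$$e_\nu(y)=\cos\langle\nu,\arctan y\rangle+\sin\langle\nu,\arctan y\rangle,$$
where $\arctan$ acts coordinatewise. Before training, draw independent vectors $a_\nu\sim\mathcal N(0,I_p)$ and set
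$$\phi(y)=y+\tau\xi(y),\qquad \xi=\sum_\nu\omega_\nu a_\nu e_\nu,\qquad \omega_\nu=(1+|\nu|)^{-2p-2}.\tag{1}$$

The variable $B=\sum_\nu(1+|\nu|)^{-p-1}|a_\nu|$ has finite mean. Hence $\xi$ is almost surely $C^{p+1}$, with derivatives up to that order bounded by a constant times $B$. Each patch receives a warp $\phi_j$, which is then held fixed.

**Objective.** The loss for the mask $M$ is
$$L_M(E,D)=\sum_{j\in M}\mathbb E\,|\hat x_j-\phi_j(x_j)|^2.\tag{2}$$
For $\tau=0$ this is the usual MAE loss. Let $\delta_j$ be the excess of the $j$-th term over its infimum among all predictors based on $x_V$, and let $\delta=\sum_j\delta_j$. A pair $(E,D)$ is *optimal* if $\delta=0$.

If one network is trained on masks drawn from a law $\pi$ and has total excess $\Delta$, then $\delta\le\Delta/\pi(M)$. It therefore suffices to treat one mask at a time.

### 2.3 Identifiability Theory

For $j\in M$, define
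$$C_j=\mathrm{An}(j)\cap\mathrm{An}(V),\qquad C=\bigcup_{j\in M}C_j,\qquad c_j=\varepsilon_{C_j},\qquad c=\varepsilon_C.$$
Let $d_j=\dim c_j$ and $d=\dim c$. Invariance of domain gives $p_j\ge\dim\varepsilon_{\mathrm{An}(j)}$. Since $j\notin C_j$, it follows that
$$k_j:=p_j-d_j\ge1.$$

We begin by restating Theorem 1 of [1] in terms of the noises.

**Theorem 1** (Locating the shared information). *Under Assumption 1:*

1. *The variable $c$ is equivalent to the shared block returned by Algorithm 1 of [1].*
2. *The law of $x_M$ given $x_V$ is $P_c$, where $c\mapsto P_c$ is injective and weakly continuous.*
3. *If $\psi(x_j)$ is integrable, then $\mathbb E[\psi(x_j)\mid x_V]=\mathbb E[\psi(x_j)\mid c_j]$.*

The proof is in Appendix A. The conditional law thus determines $c$, but the conditional mean need not.

**Proposition 1** (The pixel loss can miss $c$). *For $\tau=0$ and every $d\ge1$, some bounded model has a smooth optimal pair of width $d$ for which $\hat c$ is independent of $c$.*

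The model is built in Section 3.1. Our main theorem shows that a warp of any positive amplitude removes this failure. Throughout, the null set of exceptional warps depends only on the model and on $\tau$.

**Theorem 2** (Identifiability of $c$). *Consider either of the following settings.*

- ***(L) Least squares.*** *Assumptions 1 and 2 hold, $\tau>0$, the warp lies outside a null set, and $(E,D)$ is optimal for (2).*
- ***(G) Distribution matching.*** *Assumption 1 holds, and $(D(\hat c,\hat s),x_V)$ has the law of $(x_M,x_V)$.*

*Then the following hold for every mask.*

1. *At any width, $c$ is almost surely a function of $\hat c$. In setting (L), moreover, $\hat x_j\simeq c_j$ for every $j\in M$.*
2. *A continuous pair satisfying the setting exists, for a suitable $\hat s$, if and only if $w\ge d$.*
3. *If the pair is continuous and $w=d$, then $\hat c=h(c)$, where $h$ is continuous and one-to-one outside a null set. The map $h$ is one-to-one everywhere in setting (G), and also in setting (L) if $p_j>2d_j$ for all $j\in M$.*

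Next we allow a positive excess loss.

**Theorem 3** (Sharp stability). *Let the model be bounded and $\tau>0$. For almost every warp and every mask, the following hold.*

1. *There are a constant $K$ and Borel maps $R_j$, independent of the networks, such that every pair $(E,D)$ satisfies*
$$\mathbb E|R_j(\hat x_j)-c_j|^2\le K\delta_j^{\alpha_j},\qquad \alpha_j=\begin{cases}k_j/(k_j+2),&k_j\le d_j,\\ 1,&k_j>d_j.\end{cases}$$
2. *Suppose that $p_j>2d_j$ for all $j\in M$. For each $\Lambda$ there is a constant $K_\Lambda$ such that every $\Lambda$-Lipschitz pair of width $d$ satisfies*
$$\mathbb E\big|\hat c-\mathbb E[\hat c\mid c]\big|^2\le K_\Lambda\,\delta.$$

*None of these exponents can be increased, for any $d_j,k_j\ge1$.*

Theorem 2 is proved in Appendix B. The bounds of Theorem 3 are proved in Appendix C, and their optimality in Section 3.2.

**Assumption interpretation.** The proof in [1] takes place in setting (G). It also requires that the encoder be a coordinate block of an invertible map, that the decoder have a non-singular Jacobian, that the two be jointly invertible, and that two latent dimensions be given. Theorem 2 asks only for continuous networks, and it finds $d$ as the least width that succeeds. Some restriction on the width is necessary in part 3, since a wider encoder can carry private noise at no cost.

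The learner can always arrange $p_j>2d_j$. Appending $p_j$ zeros to each target before warping doubles $p_j$ and preserves both assumptions. The series (1) can also be truncated: a uniform change of at most $\eta$ in the target changes $\sqrt{\delta_j}$ by at most $\eta$.

**Does the unmodified MAE work?** Suppose that $\tau\,\mathrm{Lip}(\xi_j)<1$ for all $j$, so that each $\phi_j$ is a bi-Lipschitz homeomorphism. The patches $\phi_j(x_j)$ then satisfy Assumption 1 with the same graph and latent variables. On this new model the plain pixel loss is exactly (2), up to a bi-Lipschitz change of the encoder input. By Fubini's theorem, the conclusions of Theorems 2 and 3 hold for the new model for almost every $\xi$ and almost every small $\tau$.

**Takeaway:** *The plain loss identifies $c$ on almost every small distortion of any smooth model. A warp chosen by the learner makes it work on every smooth model.*

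**Can least squares recover the whole hierarchy?** This possibility was raised in [1]. Let the *footprint* $S_u$ be the set of patches $j$ with $u\in\mathrm{An}(j)$. Define
$$q(S)=\sum_{u:\,S_u=S}q_u,\qquad A(S)=\{u:S_u\supseteq S\}.$$

The *canonical model* has one latent variable $z^*_S=\varepsilon_{A(S)}$ for each footprint $S$ with $|S|\ge2$. Its edges are the covering relations of inclusion, directed from larger sets to smaller ones, with patch $j$ placed at $\{j\}$. Write $d_j(M)$ for $d_j$ under the mask $M$, and put $d_j([N])=0$.

**Theorem 4** (Identifiability of the hierarchy). *Let Assumptions 1 and 2 hold and $\tau>0$. For almost every warp:*

1. *The law of the optimal $\hat x_j$ has Hausdorff dimension $d_j(M)$. These numbers determine the canonical graph, since for $|S|\ge2$ and $j\in S$,*
$$q(S)=-\sum_{M:\,j\in M\subseteq S}(-1)^{|S\setminus M|}\,d_j(M).$$
2. *Let $S=\{j_0,\dots,j_\ell\}$ with $|S|\ge2$. Put $y_0=\phi_{j_0}(x_{j_0})$, and let $y_t$ be the least-squares prediction of $y_{t-1}$ from $x_{j_t}$. Then $y_\ell\simeq\varepsilon_{A(S)}$.*
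3. *The canonical model satisfies Assumption 1 and generates the same images, so no method can distinguish it from the true model.*
4. *A latent variable $z_v$ is equivalent to a canonical one if and only if $A(S_v)=\mathrm{An}(v)$. If this holds for all latent nodes, the canonical graph is the transitive reduction of $G$.*

The proof is in Appendix D. The condition in part 4 holds whenever every latent node has two pure children, meaning children with no other parent. It also holds in graphs with no pure children, such as three latent nodes that feed the three pairs among three patches.

In a tree, Theorem 2 says that $\hat x_j$ is equivalent to a single latent variable, namely the lowest ancestor of $j$ with a visible descendant. Enlarging the mask can only move this ancestor upward.

**Takeaway:** *Patchwise predictions reveal more than the block $c$, and predicting them in turn reveals every canonical variable.*

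**What if the data are not invertible?** The visible part then leaves $c$ uncertain, and the natural object to recover is a conditional law. We drop both assumptions and apply one warp to the whole masked vector.

**Theorem 5** (Identifiability without invertibility). *Let $x_M\in\mathbb R^p$ be square integrable, with law $P_t$ given $x_V$. Here $t=t(x_V)$ is a Borel statistic with values in a Borel set $T\subset\mathbb R^n$. Suppose that $t\mapsto P_t$ is locally Lipschitz for the Wasserstein distance $W_1$. If $p>n$ and $\tau>0$, then for almost every warp,*
$$\mathbb E[\phi(x_M)\mid x_V]\simeq P_{t(x_V)}.$$
*For all $1\le p\le n$, there is an example in which this fails with positive probability.*

*In particular, let $x=x^\circ+\zeta$, where $x^\circ$ is any bounded random image and $\zeta$ is independent isotropic Gaussian noise. If more than half of the coordinates are masked, the optimal prediction is equivalent to the posterior of $x^\circ_M$ given $x_V$.*

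The proof is in Appendix E, and the example is in Section 3.3.

**Takeaway:** *Above masking ratio one half, a warped conditional mean carries all the information in the conditional law.*

## 3. Examples

We now construct the models that prove the negative statements above.

**Setup.** For $d,k\ge1$ we define a smooth bi-Lipschitz map $f_0:[0,1]^d\times[0,1]^k\to\mathbb R^{d+k}$ such that $\mathbb E_s f_0(c,s)=0$ for all $c$. We need it when $d\ge2$ or $d=k=1$.

- For $d\ge2$, let $s$ be uniform and put $f_0(c,s)=(O(s_1)c,\ s-\tfrac12\mathbf 1)$. The orthogonal matrix $O(t)$ is block diagonal, and its $2\times2$ blocks rotate by $2\pi t$. If $d$ is odd, there is one $3\times3$ block. It is the product of a rotation by $2\pi t$ in coordinates $1,2$ and a rotation by $4\pi t$ in coordinates $2,3$. Every entry of $O$ has integral zero.
- For $d=k=1$, put $f_0(c,s)=(1+c)(\cos\beta,\sin\beta)$ with $\beta=\frac{3\pi}2(s-\frac12)$. Give $s$ a positive continuous density that is symmetric about $\frac12$ and has $\mathbb E\cos\beta=0$. Such a density exists because $\cos\beta$ takes both signs.

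In Sections 3.1 and 3.2, one uniform latent variable $c\in[0,1]^d$ feeds two patches. The patch $x_1$ is masked. The visible patch is $x_2=(c,s')$, with $s'$ uniform on $[0,1]^d$.

### 3.1 A Shared Variable That the Pixel Loss Misses

Take $x_1=f_0(c,s)$ with $k=1$. Then $\mathbb E[x_1\mid x_2]=0$, so $\hat c=s'$ and $D=0$ form an optimal pair. This proves Proposition 1.

The encoder here is a coordinate block of an invertible map. If $\hat s$ is an independent copy of $s$, the decoders $\eta f_0(\hat c,\hat s)$ are injective, have non-singular Jacobians, and have excess loss $O(\eta^2)$. So a small pixel loss gives no information about $c$, even for networks with these properties.

### 3.2 Optimality of the Exponents

**The case $k\le d$.** Choose distinct interior points $c^+,c^-$ of the cube. Choose a smooth compactly supported $\mu_0:\mathbb R^d\to\mathbb R^{d+k}$ such that, for small $(u,v)\in\mathbb R^{d-k}\times\mathbb R^k$,
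$$\mu_0(c^++(u,v))=(u,v,0),\qquad \mu_0(c^-+(u,v))=(u,0,v).$$
For large $b$, the map $x_1=\mu_0(c)+bf_0(c,s)$ is bi-Lipschitz and defines a bounded model.

The optimal prediction $\mu(c)$ is within $O(\tau B)$ of $\mu_0$ in $C^1$. We take $\tau B$ small. This event has positive probability for each $\tau$, since the tail of the series for $B$ is small by Markov's inequality and the remaining terms are independent of it.

Consider the equation $\mu(c^++(u,v))=\mu(c^-+(u',v'))$. For $\mu_0$ it is a linear system with the unique solution $(v,u',v')=(0,u,0)$. The implicit function theorem therefore gives maps $\gamma^\pm(u)$, for $|u|<\eta$, that are $C^1$-close to $c^\pm+(u,0)$ and satisfy $\mu(\gamma^+(u))=\mu(\gamma^-(u))$. For small $\eta$, the maps
$$\Psi^\pm(u,v)=\gamma^\pm(u)+(0,v),\qquad |u|,|v|<\eta,$$
are bi-Lipschitz charts whose images are at least $|c^+-c^-|/2$ apart.

Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ up to radius $\frac12$ and to $0$ beyond radius $\frac34$. For $r<\eta$, let $Q_r$ be the identity outside the charts, and set
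$$Q_r(\Psi^\pm(u,v))=\Psi^\pm\big(u,\ (1-\chi(u/\eta)\chi(v/r))\,v\big).$$
Use $\hat c=\mu(Q_r(c))$ with the identity decoder. This pair is Lipschitz uniformly in $r$.

The map $Q_r$ moves points by at most $r$, and it does so on a set of probability $O(r^k)$. Hence $\delta=O(r^{k+2})$.

When $|u|\le\eta/2$ and $|v|\le r/2$, the points $\Psi^+(u,v)$ and $\Psi^-(u,v)$ receive the same code. Any estimate of $c$ from $\hat c$ misses one of them by at least $|c^+-c^-|/4$. Its mean squared error is therefore at least a constant times $r^k$, and so at least a constant times $\delta^{k/(k+2)}$.

**The linear rates.** Take any bounded model with $d\ge1$, for instance one in which $x_1=(c,s)$. Let $\sigma$ be a noise coordinate of a visible patch. Let $\hat c$ be $c$ with $\eta\sigma$ added to its first coordinate, and decode with a Lipschitz extension of the optimal prediction $\mu$. Then $\delta=O(\eta^2)$, while
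$$\mathbb E|\hat c-\mathbb E[\hat c\mid c]|^2=\eta^2\,\mathrm{Var}(\sigma),\qquad \mathbb E|c-\mathbb E[c\mid\hat c]|^2=\eta^2\,\mathbb E\,\mathrm{Var}(\sigma\mid\hat c).$$
With probability tending to one, the first coordinate of $\hat c$ lies in $[\eta,1]$. On that event the conditional density of $\sigma$ is uniformly bounded, so its conditional variance is bounded below. Both errors are thus of order $\eta^2$.

### 3.3 Optimality of the Threshold One Half

Let $t=x_V$ be uniform on $[-1,1]^n$, let $p\le n$, and put
$$x_M=(t_1^2+(2+t_1)\zeta,\ t_2,\dots,t_p),$$
where $\zeta$ is an independent standard Gaussian. The law $P_t$ is $W_1$-Lipschitz in $t$ and determines $t_1$.

The optimal prediction depends only on $(t_1,\dots,t_p)$. It is within $O(\tau B)$ of $(t_1^2,t_2,\dots,t_p)$ in $C^1$. For small $\tau B$, it maps neighborhoods of the two points $(\pm\frac12,0,\dots,0)$ diffeomorphically onto one open set. So $t_1$ is not almost surely a function of the prediction.

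## 4. Related Work

### 4.1 Theoretical Understanding of MAE

Nelson et al. [9] and Xie and Alanwar [10] note that the squared loss learns a conditional mean. The former prove near-identifiability across training runs for bi-Lipschitz decoders, and recover the true latent variables under perfect reconstruction. Perfect reconstruction is impossible here, because masked patches have private noise. Liu et al. [11] study parameter recovery from masked prediction in hidden Markov models.

### 4.2 Identifiability Guarantees for Nonlinear Latent-variable Models

Block identifiability from paired views was developed in [3, 4], and recent work extends it to several modalities [8]. Yao et al. [5] identify the variables shared by any set of invertible views, using alignment and entropy terms. The identifiability of $\varepsilon_{A(S)}$ from the data law is thus essentially theirs. Theorem 4 adds that least squares attains it.

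Kong et al. [6] and Prashant et al. [7] identify hierarchies with two pure children per latent node and further graph restrictions. The idea of reading the graph from the rank of a conditional mean is due to [7], under a faithfulness assumption. Our graph condition is weaker than theirs, but neither paper requires each structural function to be invertible, so Theorem 4 does not contain their results.

Approximate guarantees are known for an alignment loss with Gaussian latent variables [12], and under an assumed inverse-Lipschitz condition [13]. We know of no earlier result that gives Theorem 2 in setting (L) or the rates in Theorem 3.

### 4.3 Generic Embeddings

Our secant argument follows the classical proof of Whitney's embedding theorem and its prevalent form [14]. Almost sure injectivity with $d+1$ coordinates is known for generic observables [15], and the effect of self-intersections on time-delay prediction is studied in [16]. The use of $2d+1$ generic moments to separate a $d$-dimensional family of laws appears in [17, 18]. Regressing transformed responses to recover a sufficient predictor appears in [19]. We borrow these ideas. The application to MAE, the matching excess-loss exponents, and the bottleneck bounds are our contribution.

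## 5. Conclusion

The squared loss identifies the shared latent variables of a hierarchical model once the targets are in general position, and a small random warp puts them there. The ratio of patch dimension to shared dimension governs the stability of this identification.

Our results concern population losses, and we report no experiments. The constants depend on the model and the warp, and Theorem 4 may use exponentially many masks. We leave open the optimal rate in Theorem 3(2) when $p_j\le2d_j$.

## References

[1] L. Kong, M. Q. Ma, G. Chen, E. P. Xing, Y. Chi, L.-P. Morency, K. Zhang. Understanding masked autoencoders via hierarchical latent variable models. CVPR, 2023.

[2] K. He et al. Masked autoencoders are scalable vision learners. CVPR, 2022.

[3] J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.

[4] Q. Lyu, X. Fu, W. Wang, S. Lu. Understanding latent correlation-based multiview learning and self-supervision: an identifiability perspective. ICLR, 2022.

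[5] D. Yao et al. Multi-view causal representation learning with partial observability. ICLR, 2024.

[6] L. Kong, B. Huang, F. Xie, E. Xing, Y. Chi, K. Zhang. Identification of nonlinear latent hierarchical models. NeurIPS, 2023.

[7] P. Prashant, I. Ng, K. Zhang, B. Huang. Differentiable causal discovery for latent hierarchical causal models. ICLR, 2025.

[8] M. Benhamza, M. Clausel, M. Tami. Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135.

[9] W. Nelson, M. Fumero, T. Karaletsos, F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970.

[10] P. Xie, A. Alanwar. JEPA learns what the mask leaves unrecoverable. arXiv:2609.32481.

[11] B. Liu, D. Hsu, P. Ravikumar, A. Risteski. Masked prediction tasks: a parameter identifiability view. arXiv:2202.09305.

[12] D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379.

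[13] Y. Li, Y. Zheng, Z. Chen, K. Zhang, H. Huang. Towards identifiable representations under misspecified structure. arXiv:2609.33273.

[14] T. Sauer, J. Yorke, M. Casdagli. Embedology. J. Stat. Phys., 1991.

[15] K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. arXiv:1811.05959.

[16] K. Barański, Y. Gutman, A. Śpiewak. Prediction of dynamical systems from time-delayed measurements with self-intersections. arXiv:2212.13509.

[17] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[18] M. Wieck-Sosa, C. R. Shalizi. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.

[19] X. Yin, B. Li. Sufficient dimension reduction based on an ensemble of minimum average variance estimators. Ann. Statist., 2011.

## A. Proof for Theorem 1

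**Part 1.** Algorithm 1 of [1] walks upward from the masked patches and keeps the first node of $\mathrm{An}(V)$ on each path. It then discards kept nodes that are ancestors of other kept nodes.

All kept nodes lie in $C$, which is closed under taking ancestors. Conversely, each $u\in C$ has a path to a masked patch, and the lowest node of $\mathrm{An}(V)$ on that path is kept in the first stage. The output therefore has ancestor set $C$. Since each $f_v$ is a homeomorphism, the output is equivalent to $\varepsilon_C$.

**Parts 2 and 3.** We have $x_V\simeq\varepsilon_{\mathrm{An}(V)}$. Also $x_M=f(c,s_M)$, where $f$ is a homeomorphism onto its image and $s_M=\varepsilon_{\mathrm{An}(M)\setminus C}$ is independent of $x_V$. So $P_c$ is the law of $f(c,s_M)$ for fixed $c$. It is weakly continuous by dominated convergence. It determines $c$, because the first block of $f^{-1}$ equals $c$ almost surely under $P_c$.

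By independence and Fubini's theorem, every integrable function $Y$ of the noises satisfies
$$\mathbb E\big[\mathbb E[Y\mid\varepsilon_A]\mid\varepsilon_{A'}\big]=\mathbb E[Y\mid\varepsilon_{A\cap A'}].\tag{3}$$
Part 3 is the case $A=\mathrm{An}(j)$, $A'=\mathrm{An}(V)$. ∎

## B. Identifiability Proof

We use three classical results.

- **Sard.** The critical values of a $C^r$ map from an $m$-manifold to $\mathbb R^p$ form a null set if $r\ge\max(1,m-p+1)$.
- **Invariance of domain.** A continuous injection from a nonempty open subset of $\mathbb R^d$ to $\mathbb R^w$ requires $w\ge d$, and it is an open map if $w=d$.
- **Lusin–Souslin.** An injective Borel map between standard Borel spaces has a Borel inverse on its image.

**Lemma 1.** *Every $\psi\in C_c^\infty(\mathbb R^p)$ is a series $\sum_\nu b_\nu e_\nu$ that converges uniformly together with its first derivatives.*

*Proof.* The function $\psi\circ\tan$ is smooth and compactly supported in $(-\pi/2,\pi/2)^p$. It extends to a smooth $2\pi$-periodic function, whose Fourier coefficients decay faster than any power. Substitute $\arctan y$, and write the cosines and sines as $(e_\nu\pm e_{-\nu})/2$. ∎

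For the next lemma, fix a patch $j$ and a nonempty set $A\subset\mathrm{An}(j)\setminus\{j\}$. Within the lemma, write $c=\varepsilon_A\in\Omega\subset\mathbb R^d$ and $x_j=f(c,s)\in\mathbb R^p$, so that $p>d$. Put $\mu(c)=\mathbb E_s\phi(f(c,s))$.

Call $c$ *good* if it is an interior point of $\Omega$, the Jacobian $J\mu(c)$ is injective, and $\mu(c')\ne\mu(c)$ for every other $c'\in\Omega$.

**Lemma 2.** *For almost every warp:*

1. *Almost every $c$ is good, and hence $\mu(c)\simeq c$. If $p>2d$, then $\mu$ is injective on $\Omega$.*
2. *In a bounded model there are a Borel function $m\ge0$ and a constant $K$ such that*
$$|\mu(c')-\mu(c)|\ge m(c)\,|c'-c|\quad(c,c'\in\Omega),\qquad \mathbb P(m(c)\le r)\le Kr^{p-d}\quad(r>0).$$
*If $p>2d$, then $\inf m>0$.*

*Proof.* **Secant maps.** Let $\psi$ have bounded continuous derivatives of orders $1,\dots,p+1$. By Assumption 2 and dominated convergence, $\bar\psi(c)=\mathbb E_s\psi(f(c,s))$ is $C^{p+1}$ on $\mathbb R^d$. On the $2d$-dimensional manifold $\mathbb R^d\times\mathbb R\times\mathbb S^{d-1}$, define the $C^p$ map
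$$\Gamma\psi(c,\rho,\theta)=\int_0^1J\bar\psi(c+t\rho\theta)\,\theta\,dt.$$
It equals $(\bar\psi(c+\rho\theta)-\bar\psi(c))/\rho$ for $\rho\ne0$, and $J\bar\psi(c)\theta$ for $\rho=0$. Put
$$\mathcal K=\{(c,\rho,\theta):c\in\Omega,\ c+\rho\theta\in\Omega\},\qquad U_\nu=\{\Gamma e_\nu\ne0\}.$$

**The open sets $U_\nu$ cover $\mathcal K$.** Fix $(c,\rho,\theta)\in\mathcal K$. Let $\gamma$ be the block of the smooth extension of $f^{-1}$ that returns $\varepsilon_A$. Choose a smooth $\chi\ge0$, compactly supported in the domain of $\gamma$, such that $\bar\chi(c+\rho\theta)>0$. Set
$$\psi(y)=\chi(y)\,\langle\gamma(y)-c,\theta\rangle.$$
Then $\bar\psi(c')=\langle c'-c,\theta\rangle\,\bar\chi(c')$ for all $c'\in\Omega$. The derivatives of the two sides also agree on $\Omega$, since its interior is dense in it.

Whether or not $\rho=0$, it follows that
$$\Gamma\psi(c,\rho,\theta)=\bar\chi(c+\rho\theta)>0.$$
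The left side is linear in $\psi$ and bounded by a constant times $\sup|\nabla\psi|$. By Lemma 1, some $\Gamma e_\nu$ is nonzero at this point.

**Transversality.** Fix $\nu$ and condition on all coefficients other than $a_\nu$. On $U_\nu$ we have
$$\Gamma\phi=\tau\omega_\nu(\Gamma e_\nu)\,(a_\nu-F),\qquad F=-\frac{\Gamma(\phi-\tau\omega_\nu a_\nu e_\nu)}{\tau\omega_\nu\,\Gamma e_\nu}.$$
The map $F:U_\nu\to\mathbb R^p$ is $C^p$ and does not involve $a_\nu$. Since $2d-p+1\le p$, Sard's theorem shows that $a_\nu$ is almost surely a regular value of $F$. In that case $0$ is a regular value of $\Gamma\phi$ on $U_\nu$.

There are countably many $\nu$. Almost surely, then, the zero set $Z$ of $\Gamma\phi$ in $\bigcup_\nu U_\nu$ is a $C^1$ manifold of dimension $2d-p<d$, and it is empty if $p>2d$.

**Part 1.** The projection of $Z$ to the coordinate $c$ is Lebesgue null. Every interior point outside this projection is good. The equivalence $\mu(c)\simeq c$ follows from Lusin–Souslin. If $Z$ is empty, no secant vanishes on $\mathcal K$, so $\mu$ is injective.

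**Part 2.** Now $\mathcal K$ is compact. Put
$$m(c)=\min\{|\Gamma\phi(c,\rho,\theta)|:(c,\rho,\theta)\in\mathcal K\}.$$
This function has compact sublevel sets and satisfies the first inequality. If $Z\cap\mathcal K$ is empty, then $\inf m>0$ and we are done.

Otherwise, use the submersion theorem to cover $Z\cap\mathcal K$ by finitely many open charts. Each chart is a Lipschitz image of a bounded box in $\mathbb R^p\times\mathbb R^{2d-p}$, in which $\Gamma\phi$ is the projection to $\mathbb R^p$. On the rest of $\mathcal K$, the function $|\Gamma\phi|$ is bounded away from zero.

For small $r$, the set $\mathcal K\cap\{|\Gamma\phi|\le r\}$ is therefore covered by $O(r^{-(2d-p)})$ balls of radius $r$. Its projection $\{m\le r\}$ has volume $O(r^{p-d})$. The density of $c$ is bounded, which gives the second inequality for small $r$. Enlarging $K$ extends it to all $r$. ∎

There are finitely many pairs $(j,A)$. From now on we fix a warp for which Lemma 2 holds for all of them.

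**Lemma 3.** *Let $\Omega\subset\mathbb R^d$, let $\Sigma$ be connected, and let $(c,s)\mapsto E_s(c)\in\mathbb R^w$ be continuous on $\Omega\times\Sigma$. Suppose that $F(E_s(c))=\mu(c)$ everywhere, for some maps $F$ and $\mu$. Suppose also that a dense set of points $c\in\Omega$ are interior, have a neighborhood on which $\mu$ is injective, and satisfy $\mu^{-1}(\mu(c))=\{c\}$. Then $w\ge d$. If $w=d$, then $E_s$ does not depend on $s$.*

*Proof.* Take such a point $c$ and any $s$. The map $E_s$ is injective near $c$, so $w\ge d$.

If $w=d$, the image of $E_s$ contains a neighborhood of $E_s(c)$. For $s'$ near $s$, we thus have $E_{s'}(c)=E_s(c')$ for some $c'$. Applying $F$ gives $\mu(c)=\mu(c')$, so $c'=c$. The map $s\mapsto E_s(c)$ is therefore locally constant, and hence constant. Density and continuity extend this to all $c$. ∎

**Proof of Theorem 2.** We may assume $d\ge1$. Patches with $d_j=0$ have a constant optimal prediction and need no argument. Put $\Omega=\Omega_C$ and $\Sigma=\Omega_{\mathrm{An}(V)\setminus C}$. Then $x_V$ is a homeomorphic image of $(c,s)\in\Omega\times\Sigma$, and we write $\hat c=E_s(c)$.

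*Setting (L).* Let $\mu_j(c_j)=\mathbb E[\phi_j(x_j)\mid c_j]$ and $\mu(c)=(\mu_j(c_j))_{j\in M}$. Theorem 1, the independence of $\hat s$, and orthogonality give
$$\delta_j=\mathbb E|\hat x_j-\mu_j(c_j)|^2.\tag{4}$$
An optimal pair therefore has $\hat x_j=\mu_j(c_j)\simeq c_j$, by Lemma 2. By Fubini's theorem there is a value $\hat s_0$ such that $D(\hat c,\hat s_0)=\mu(c)$ almost surely. This proves part 1.

For a continuous pair, the identity $D(E_s(c),\hat s_0)=\mu(c)$ holds on a dense set, and hence everywhere. The sets $C_j$ cover $C$. So $c$ is good for $\mu$ whenever each $c_j$ is good for $\mu_j$, which happens almost surely. An injective Jacobian implies local injectivity, so Lemma 3 applies. It gives $w\ge d$, and $\hat c=h(c)$ when $w=d$.

Since $h(c)=h(c')$ implies $\mu(c)=\mu(c')$, the injectivity claims follow from Lemma 2. For $w\ge d$, an optimal continuous pair is obtained by encoding $c$, padded with zeros, and decoding with $\mu$.

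*Setting (G).* Let $F(y)$ be the law of $D(y,\hat s)$. Matching means that $F(\hat c)=P_c$ almost surely, so part 1 follows from Theorem 1.

For a continuous pair, both sides are weakly continuous in $(c,s)$, so they agree everywhere. Apply Lemma 3 with the injective map $\mu(c)=P_c$, and conclude as before. For existence, encode $c$, let $\hat s$ be an independent copy of $s_M$, and decode with the map $f$ of Appendix A. ∎

## C. Stability Proof

**Theorem 3(1).** Let $R_j(y)$ be the lexicographically least minimizer of $|y-\mu_j(\cdot)|$ on the cube. The triangle inequality gives
$$|\mu_j(R_j(y))-\mu_j(c_j)|\le2\,|y-\mu_j(c_j)|.$$
Split the expectation according to whether $m(c_j)\le r$. The cube has squared diameter $d_j$, so Lemma 2 and (4) give
$$\mathbb E|R_j(\hat x_j)-c_j|^2\le d_jKr^{k_j}+4\delta_j/r^2.$$
Take $r=\delta_j^{1/(k_j+2)}$, or let $r\to0$ if $\delta_j=0$. If $k_j>d_j$, the error is instead at most $4\delta_j/(\inf m)^2$. ∎

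**Theorem 3(2).** We use the Brouwer degree and two further classical results.

- **Borsuk.** A continuous odd map from a centered closed ball in $\mathbb R^d$ to $\mathbb R^d$, with no zero on the boundary, has odd degree at $0$.
- **Hardy–Littlewood.** The centered maximal operator $\mathcal M$ is bounded on $L^2(\mathbb R^d)$.

Freeze $\hat s$ at a value for which the excess loss is at most $\delta$. Each $\mu_j$ is bi-Lipschitz by Lemma 2, so $\mu$ is bi-Lipschitz too. Enlarge $\Lambda\ge1$ so that it bounds the Lipschitz constants of $(c,s)\mapsto E_s(c)$, $D$, $\mu$ and $\mu^{-1}$. Put
$$e_s(c)=|D(E_s(c))-\mu(c)|,\qquad \ell_{s,s'}(c)=|E_s(c)-E_{s'}(c)|,\qquad \lambda=\frac1{4\Lambda^2},\qquad \eta=\frac1{16\Lambda^4}.$$
Then $e$ is $2\Lambda^2$-Lipschitz in $(c,s)$, and $\mathbb Ee^2\le\delta$. For $a,b\in\Omega$,
$$|a-b|/\Lambda\le|\mu(a)-\mu(b)|\le\Lambda|E_s(a)-E_{s'}(b)|+e_s(a)+e_{s'}(b).\tag{5}$$

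**Step 1: a gap between codes forces an error nearby.** *Suppose that the closed ball $\mathcal B(a,\rho)$ lies in $\Omega$ and that $\ell_{s,s'}(a)=\lambda\rho>0$. Then $\max(e_s,e_{s'})\ge\eta\rho$ somewhere in the ball.*

Suppose not. For $b,b'$ in the ball with $|b-b'|=\rho$, inequality (5) gives
$$|E_s(b)-E_s(b')|\ge(\rho/\Lambda-2\eta\rho)/\Lambda\ge2\lambda\rho.$$
For $|y|\le\rho$ and $t\in[0,1]$, define
$$H_t(y)=E_s\Big(a+\frac y{1+t}\Big)-E_s\Big(a-\frac{ty}{1+t}\Big).$$
On the sphere $|y|=\rho$ we have $|H_t|\ge2\lambda\rho$. The map $H_1$ is odd. By Borsuk's theorem and homotopy invariance, $H_0(y)=E_s(a+y)-E_s(a)$ has nonzero degree at every point of norm less than $2\lambda\rho$, and so it attains every such point.

In particular, $E_{s'}(a)=E_s(b)$ for some $b$ in the ball. By (5), $|a-b|<2\Lambda\eta\rho$. Hence
$$\lambda\rho=|E_s(a)-E_s(b)|<2\Lambda^2\eta\rho=\lambda\rho/2,$$
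which is a contradiction.

**Step 2: the gap at the center is small.** The function $e$ is Lipschitz, and the density on the cube $\Omega\times\Sigma$ is bounded below. So there is $\delta_0>0$, depending only on $\Lambda$ and the model, such that $\delta<\delta_0$ forces $\sup e<\eta/2$. For $\delta\ge\delta_0$ the claimed bound is trivial, because $\ell\le\Lambda\,\mathrm{diam}\,\Sigma$. Assume therefore that $\delta<\delta_0$.

Let $o$ be the center of $\Omega$. Step 1 with $\rho=\frac12$ shows that $\ell_{s,s'}(o)$ never equals $\lambda/2$. It vanishes at $s'=s$, and $\Sigma$ is connected. Thus $\ell_{s,s'}(o)<\lambda/2$ for all $s,s'$.

**Step 3: a pointwise bound.** Fix $c,s,s'$ with $\ell_{s,s'}(c)>0$, and put $a_t=(1-t)c+to$. By convexity, $\mathcal B(a_t,t/2)\subset\Omega$.

The function $\ell_{s,s'}(a_t)-\lambda t/2$ is positive at $t=0$ and negative at $t=1$. Let $t\in(0,1)$ be a zero. Since $\ell_{s,s'}$ is $2\Lambda$-Lipschitz,
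$$\ell_{s,s'}(c)\le(\lambda/2+\Lambda\sqrt d)\,t.$$

By Step 1, $e_s+e_{s'}\ge\eta t/2$ at some $b\in\mathcal B(a_t,t/2)$. Therefore $e_s+e_{s'}\ge\eta t/4$ on $\Omega\cap\mathcal B(b,\eta t/(16\Lambda^2))$. This set has volume at least a constant times $t^d$, and it lies within distance $(\sqrt d+1)t$ of $c$. The maximal function at $c$ is thus at least a constant times $t$, which gives
$$\ell_{s,s'}(c)\le K'\,\mathcal M\big[(e_s+e_{s'})\mathbf 1_\Omega\big](c).$$
Here $K'$ depends only on $\Lambda$ and $d$.

**Step 4: integration.** Square this bound and apply the maximal inequality in $c$. Then average over independent copies $s,s'$. The density of $c$ is bounded above and below, so
$$\mathbb E\big|\hat c-\mathbb E[\hat c\mid c]\big|^2=\tfrac12\,\mathbb E\,\ell_{s,s'}(c)^2\le K_\Lambda\,\mathbb Ee^2\le K_\Lambda\delta.\qquad∎$$

## D. Proof for Theorem 4

**Part 1.** The dimension of a law is the least Hausdorff dimension of a set of full measure. The law of $\mu_j(c_j)$ is carried by a $C^1$ image of $\mathbb R^{d_j}$, so its dimension is at most $d_j$. On a small ball around a good point, $\mu_j$ is bi-Lipschitz and the density is positive. The dimension is therefore exactly $d_j$.

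A node $u$ lies in $C_j$ exactly when $j\in S_u\not\subseteq M$. Thus
$$d_j(M)=\sum_{T\ni j}q(T)-\sum_{T:\,j\in T\subseteq M}q(T).$$
Möbius inversion gives the formula, because the first sum is constant in $M$ and cancels when $|S|\ge2$. The footprints are the sets with $q(S)>0$.

**Part 2.** We have $A(S)=\bigcap_{j\in S}\mathrm{An}(j)$. Repeated use of (3) gives $y_\ell=\mathbb E[y_0\mid\varepsilon_{A(S)}]$. Since $A(S)\subset\mathrm{An}(j_0)\setminus\{j_0\}$, Lemma 2 applies. If $A(S)$ is empty, both sides are constant.

**Part 3.** Give the node at $S$ the noise $(\varepsilon_u)_{S_u=S}$. A canonical latent variable lists its own noise and the noises held by its parents, without repetition. Patch $j$ forms the same list, which is $\varepsilon_{\mathrm{An}(j)}$, and applies $f_j$. These maps satisfy Assumption 1 and reproduce $x$.

**Part 4.** The noises are independent and non-degenerate, so $\varepsilon_A\simeq\varepsilon_{A'}$ only if $A=A'$. If $\mathrm{An}(v)=A(S)$, then $S\subseteq S_v$, and so
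$$\mathrm{An}(v)\subseteq A(S_v)\subseteq A(S)=\mathrm{An}(v).$$
Conversely, suppose that $A(S_v)=\mathrm{An}(v)$. Then $|S_v|\ge2$, since otherwise $A(S_v)$ would contain a patch. Hence $z_v\simeq z^*_{S_v}$.

If this holds for all latent nodes, then $u\in\mathrm{An}(v)$ exactly when $S_u\supseteq S_v$. So $v\mapsto S_v$ is an isomorphism of the two ancestral orders, and the canonical graph is the transitive reduction of $G$. ∎

Finally, we verify the remark on pure children. If every latent node has two, then following pure children downward from $v$ gives two disjoint chains that end at patches $i,j$. It follows that $A(S_v)\subseteq\mathrm{An}(i)\cap\mathrm{An}(j)=\mathrm{An}(v)$.

## E. Proof for Theorem 5

Put $\mu(t)=\int\phi\,dP_t$ and $H_\nu(t)=\int e_\nu\,dP_t$. Both are locally Lipschitz, and $\mu(t)$ is a function of $P_t$. Call $t$ *separated* if $\mu(t')=\mu(t)$ implies $P_{t'}=P_t$ for all $t'\in T$.

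Fix $t$. If $P_{t'}\ne P_t$, then $H_\nu(t')\ne H_\nu(t)$ for some $\nu$, by Lemma 1. Fix $\nu$, condition on the other coefficients, and write $\mu=\tilde\mu+\tau\omega_\nu a_\nu H_\nu$. Where $H_\nu(t')\ne H_\nu(t)$, the equation $\mu(t')=\mu(t)$ reads
$$a_\nu=-\frac{\tilde\mu(t')-\tilde\mu(t)}{\tau\omega_\nu\,(H_\nu(t')-H_\nu(t))}.$$
The right side is a locally Lipschitz function of $t'$ from a subset of $\mathbb R^n$ to $\mathbb R^p$. Its image is null because $p>n$. Taking the union over $\nu$ shows that $t$ is almost surely separated.

The pairs consisting of a warp and a non-separated $t$ form a projection of a Borel set, so they form a universally measurable set. By Fubini's theorem, for almost every warp the statistic $t(x_V)$ is almost surely separated.

By inner regularity, choose a $\sigma$-compact set $T_0$ of separated points that has full measure. On $T_0$ we have $P_t=\Phi(\mu(t))$ for a well-defined map $\Phi$. For a closed set $\mathcal F$ of laws,
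$$\Phi^{-1}(\mathcal F)=\mu(\{t\in T_0:P_t\in\mathcal F\})$$
is $\sigma$-compact. Hence $\Phi$ is Borel, and $\mu(t(x_V))\simeq P_{t(x_V)}$.

For the noisy image, let $\zeta$ have variance $\sigma^2>0$ in each coordinate, and take $t=x_V$. Relative to the prior, the posterior of $x^\circ$ has density proportional to
$$\exp\big((2\langle t,x^\circ_V\rangle-|x^\circ_V|^2)/(2\sigma^2)\big).$$
Since $x^\circ$ is bounded, this posterior is locally Lipschitz in $t$ for total variation, and hence for $W_1$.

The law $P_t$ is the posterior of $x^\circ_M$ convolved with a Gaussian. This convolution does not increase $W_1$, so the first assertion applies when $\dim x_M>\dim x_V$. The convolution is also injective, because the Gaussian characteristic function has no zeros. By Lusin–Souslin, $P_t$ is therefore equivalent to the posterior of $x_M^\circ$. ∎
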